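\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example 1.1 (cont.)}

\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\qbar}{\overline{q}}
\newcommand{\cc}{\underline{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wopt}{\mathsf{W}^{*}}
\newcommand{\Wpi}{\mathsf{W}^{\Pi}}
\newcommand{\LC}{\Lambda_{\mathrm{C}}}
\newcommand{\LP}{\Lambda_{\mathrm{P}}}
\newcommand{\rhoM}{\rho_{\mathrm{MHR}}}

\title{When Can Technology Replace Monotone Hazard Rates\\ in Two-Sided Screening?}
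\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ma and Xiao recently showed that a platform which screens consumers and providers with a profit-optimal quality menu keeps a $1/(\ee-1)$ fraction of optimal welfare if both sides have monotone hazard rates (MHR). We fix the production technology and ask how much welfare it guarantees when these assumptions are dropped.

We answer this for every technology, given a bound $A$ on the ratio of consumer values to provider cost types. The vertical and horizontal intercepts of the tangents to the convexified cost define two explicit indices $\LC\geq\LP$. Over all type distributions obeying the bound, the worst-case factor by which profit maximization reduces welfare is $\LC\pm O(\log(2+\LC))$. If consumers satisfy MHR and providers are arbitrary, it is $\LP\pm O(\log(2+\LP))$, which can be finite even when $A=\infty$. These estimates yield necessary and sufficient doubling conditions for a constant guarantee. The logarithmic error in the first estimate is unavoidable.

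For power costs with any exponent $\eta>1$ and a nonbinding quality ceiling, we determine the worst-case two-sided welfare ratio exactly. This extends a result of Bergemann, Heumann and Morris for one-sided markets with $\eta\geq2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that sells several grades of a service exercises market power twice. It marks up each quality increment to consumers, and it marks the same increment down to the providers who produce it. \citet{LMX} model such a platform with three primitives: a distribution of consumer values, a distribution of provider cost types, and a technological cost function shared by all providers.

In their analysis the primitives play separate roles. The technology decides which qualities can be left off the menu. Efficiency comes from the distributions: MHR on both sides gives a welfare ratio of at least $1/(\ee-1)$, while regularity gives no positive bound. Their counterexample, however, has a linear technology, so it does not tell us what happens under other cost functions. The distinction matters because a cost function can be measured, whereas MHR is partly an assumption about people who never trade. We therefore ask three questions:
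\par\smallskip
\noindent(1) \emph{How much welfare does a given technology guarantee, whatever the type distributions?}\par
\noindent(2) \emph{Does it matter which side of the market violates MHR?}\par
\noindent(3) \emph{What is the exact guarantee for power costs?}
\par\smallskip

We fix a technology and a bound $A\leq\infty$ on the ratio of a consumer's value to a provider's cost type. The \emph{loss factor} of a market is its optimal welfare divided by the welfare of the profit-optimal menu. We study the largest loss factor that the type distributions can produce.

\subsection{Our contribution and techniques}

Table~\ref{tab:summary} summarizes the answers to the first two questions. We illustrate each result on the following example.

\begin{example}\label{ex:running}
Qualities lie in $[0,1]$, the technological cost is $c(q)=q^2/2$, and $1\leq A\leq\infty$.
\end{example}

\begin{table}[ht]
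\centering
\begin{tabular}{lcc}
\toprule
 & MHR providers & Arbitrary providers\\
\midrule
MHR consumers & at most $\ee-1$ \citep{LMX} & $\LP\pm O(\log(2+\LP))$\\
Arbitrary consumers & $\LC\pm O(\log(2+\LC))$ & $\LC\pm O(\log(2+\LC))$\\
\bottomrule
\end{tabular}
\caption{Worst-case loss factor for a fixed technology and bound $A$. The indices depend only on the technology and on $A$. The hidden constants are absolute.}
\label{tab:summary}
\end{table}

\xhdr{Two indices of a technology.}
Each tangent to the convexified cost meets the cost axis and the quality axis. The \emph{consumer index} $\LC$ measures how fast the first intercept grows with quality. The \emph{provider index} $\LP$ measures how fast the second grows with cost. For finite $A$, each index is finite exactly when its intercept satisfies a doubling condition at zero (Proposition~\ref{prop:doubling}). Every technology has $\LP\leq\LC$ (Proposition~\ref{prop:compare}).

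\begin{excont}
The tangent at $q$ meets the axes at $-q^2/2$ and $q/2$. The indices are $\LC=2+\ln(2A-1)$ and $\LP=\frac12+\ln(2-1/A)$.
\end{excont}

\xhdr{Efficiency without MHR.}
Our main results identify these indices with the worst-case loss factors, up to an additive logarithmic error. The index $\LC$ applies when both distributions are arbitrary (Theorem~\ref{thm:all}), and $\LP$ applies when consumers satisfy MHR (Theorem~\ref{thm:mhr}). The upper and lower bounds hold for each technology separately, and the technology need be neither smooth nor convex. Up to the same error, dropping MHR for providers is never worse than dropping it for consumers, and it does no further harm once consumers are arbitrary.

The upper bounds reduce the two-sided market to a one-sided pricing problem by weighting each matched pair. That problem is solved by a price schedule built from the index itself. The lower bounds use regular distributions with one side uniform, so regularity does not improve the leading term for any technology.

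\begin{excont}
With arbitrary consumers, the worst-case loss factor is $(1+o(1))\ln A$ as $A\to\infty$. With MHR consumers, the profit-optimal menu keeps at least $1/7$ of optimal welfare for every provider distribution, even when $A=\infty$.
\end{excont}

\xhdr{Exact ratios for power costs.}
For $c(q)=q^\eta/\eta$ with a nonbinding quality ceiling, we compute the worst-case welfare ratio over all pairs of distributions (Theorem~\ref{thm:power}). It is $1/\eta$ for $\eta\geq2$ and follows a different formula for $\eta<2$. For instance, it is $5/8$ at $\eta=3/2$, and it tends to approximately $0.7016$ as $\eta\downarrow1$. We then show that no function of $\LC$ determines the worst-case loss factor with error $o(\log\LC)$ (Proposition~\ref{prop:log}).

\begin{excont}
When $A=1$, the profit-optimal menu always keeps half of optimal welfare, and one half is tight.
\end{excont}

\subsection{Related work}

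We use the model of \citet{LMX}, which extends \citet{MR} to two sides, and we take their description of optimal menus as our starting point.

\xhdr{Guarantees from the cost function.}
The closest work is \citet{BHM23}, who showed that cost curvature can give distribution-free guarantees in one-sided screening. For power costs they prove a tight profit share $\eta^{-\eta/(\eta-1)}$, and they give a profit bound for costs with bounded elasticity and convex marginal cost. They also show that the worst-case welfare ratio is $1/\eta$ when $\eta\geq2$, and they note that this result does not cover $\eta<2$. \citet{BHM25} develop related guarantees for procurement. Our estimates apply to all technologies, come with matching lower bounds, and allow private information on both sides. The first inequality in our proof of Theorem~\ref{thm:power} adapts the integration by parts in Proposition~3 of \citet{BHM23}, which rests on the ironing of \citet{Myerson}.

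\xhdr{Bilateral trade.}
If providers are identical, each quality increment is a bilateral trade in which the seller sets the price. \citet{Fei} proved the tight factor $\ee-1$ for seller pricing with an MHR buyer. In this reading, our consumer index is a condition on the seller's cost distribution alone. One step of our price schedule scales quality by a constant. This step comes from the quantile shift of \citet{DMSW} and \citet{Fei}, and it also appears in \citet{BHM23}. Our hard instances are shifted versions of the familiar truncated equal-revenue distribution \citep[e.g.,][]{Neeman}.

\xhdr{Production costs and weighted inequalities.}
\citet{BGMS} and \citet{HK} study online welfare maximization with production costs, and the latter describe the optimal competitive ratio through a differential equation. We study the welfare that results when an informed platform maximizes profit. Estimating a best constant by an explicit one-parameter supremum is in the spirit of the criterion of \citet{Muck} for Hardy's inequality, although we do not use that result.

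\section{Preliminaries}\label{sec:prelim}

\xhdr{The market.}
Qualities lie in $[0,\qbar]$. The \emph{technology} $c$ is absolutely continuous and strictly increasing, with $c(0)=0$. A consumer of type $\theta$ values quality $q$ at $\theta q$, and a provider of type $\mu$ produces it at cost $\mu c(q)$. Each side has unit mass. The type distributions $F$ and $G$ have densities and are strictly increasing on compact intervals in $[0,\infty)$. The platform posts qualities with prices and wages, and each trader picks one offer or stays out. At every threshold, the supply of higher qualities must cover the demand for them.

We index both sides by quantile $u\in[0,1]$ and write $\theta(u)=F^{-1}(1-u)$ and $\mu(u)=G^{-1}(u)$. Both functions are continuous, $\theta$ is strictly decreasing, and $\mu$ is strictly increasing. The distribution $F$ is \emph{regular} if $u\theta(u)$ is concave, and $G$ is regular if $u\mu(u)$ is convex. They satisfy \emph{MHR} if $F'/(1-F)$ is nondecreasing and $G'/G$ is nonincreasing, respectively.

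\xhdr{Optimal menus.}
Let $\cc$ be the greatest convex minorant of $c$. It is continuous and strictly increasing. Let $\kappa(q)>0$ be its left derivative at $q\in(0,\qbar)$. For a mass $y\in[0,1]$ and a slope $k>0$, define
\[
\pi(y;k)=y\,[\theta(y)-k\mu(y)],\qquad \omega(y;k)=\int_0^y[\theta(u)-k\mu(u)]\dd u .
\]

\begin{theorem}[{\citealp[Theorems 3.2 and 3.3 and their proofs]{LMX}}]\label{thm:LMX}
The optimal profit and the optimal welfare are
\[
\OPT=\int_0^{\qbar}\max_y\pi(y;\kappa(q))\dd q,\qquad
\Wopt=\int_0^{\qbar}\max_y\omega(y;\kappa(q))\dd q .
\]
Let $z(q)$ be the largest maximizer of $\pi(\cdot;\kappa(q))$. There is a profit-optimal menu under which a mass $z(q)$ trades at quality $q$ or higher, for almost every $q$. Its welfare is $\Wpi=\int_0^{\qbar}\omega(z(q);\kappa(q))\dd q$.
\end{theorem}

Since $\theta-k\mu$ is decreasing, we have $\omega\geq\pi$ and hence $\Wpi\geq\OPT$. For the same reason,
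\begin{equation}\label{eq:pair}
\Wopt=\int_0^1\mathsf{s}(u)\dd u,\qquad\text{where}\quad \mathsf{s}(u)=\int_0^{\qbar}\bigl(\theta(u)-\kappa(q)\mu(u)\bigr)_+\dd q .
\end{equation}

\xhdr{Worst-case loss.}
Fix $A\in(\kappa(0+),\infty]$. A pair $(F,G)$ is \emph{$A$-bounded} if $\theta(0)\leq A\mu(0)$. When $A=\infty$, every pair is $A$-bounded. We call the quality ceiling \emph{nonbinding} if $A\leq\kappa(\qbar-)$.

\begin{definition}[Worst-case loss factors]
Let $\rho(c,A)$ be the supremum of $\Wopt/\Wpi$ over all $A$-bounded pairs with $\Wopt>0$. Let $\rhoM(c,A)$ be the supremum over those pairs in which $F$ also satisfies MHR.
\end{definition}

The reciprocals of these numbers are the worst cases of the welfare ratio $\Wpi/\Wopt$ of \citet{LMX}.

\section{Two Indices of a Technology}\label{sec:index}

Both indices come from one construction. A \emph{cost curve} is a continuous convex function $C:[0,\ell]\to\mathbb{R}$ with $C(0)=0$; it need not be increasing. Let $k(s)$ be its left derivative on $(0,\ell)$, and let $a_0=k(0+)\geq-\infty$. Define
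\[
S(a)=\max_{s\in[0,\ell]}\{as-C(s)\},\qquad Q(a)=\bigl|\{s\in(0,\ell):k(s)<a\}\bigr|,\qquad T(s)=sk(s)-C(s).
\]
Here $S(a)$ is the surplus available to a buyer of value $a$, and $Q(a)$ is the smallest quality that attains it. The tangent at $s$ meets the vertical axis at $-T(s)$.

\begin{definition}[Index]\label{def:index}
For $B\in(a_0,\infty]$, the \emph{index} of $C$ below $B$ is
\[
\Lambda(C,B)=\sup_{a_0<a<B}\ \frac{1}{Q(a)}\int_0^{Q(a)}\ln\frac{S(a)}{T(s)}\dd s\ \in(0,\infty],
\]
where the integrand is $\infty$ if $T(s)=0$. The \emph{consumer index} and the \emph{provider index} of $(c,A)$ are
\[
\LC=\Lambda(\cc,A),\qquad \LP=\Lambda(-\cc^{-1},-1/A).
\]
\end{definition}

The curve $-\cc^{-1}$ describes the same technology with effort, rather than quality, as the independent variable. Let $S,Q,T$ refer to $\cc$, and let tildes refer to $-\cc^{-1}$. Then
\begin{equation}\label{eq:tilde}
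\tilde k(\cc(q))=-\frac1{\kappa(q)},\quad \tilde T(\cc(q))=\frac{T(q)}{\kappa(q)},\quad \tilde S\Bigl(-\frac1a\Bigr)=\frac{S(a)}a,\quad \tilde Q\Bigl(-\frac1a\Bigr)=\cc(Q(a))
\end{equation}
for $a>0$. The number $T(q)/\kappa(q)$ is where the tangent to $\cc$ at $q$ meets the quality axis.

Call a cost curve \emph{doubling} if $T>0$ on $(0,\ell)$ and $\limsup_{s\downarrow0}T(2s)/T(s)<\infty$.

\begin{proposition}\label{prop:doubling}
Let $D=\sup_{a_0<a<B}\ln\bigl(S(a)/T(Q(a)/2)\bigr)$. Then $D/2\leq\Lambda(C,B)\leq2D$. Moreover, $\Lambda(C,B)$ is finite if and only if $B<\infty$ and $C$ is doubling.
\end{proposition}

\begin{proposition}\label{prop:compare}
For every technology $c$ and every $A\in(\kappa(0+),\infty]$, we have $\LP\leq\LC$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:index}. The two indices can be far apart. For $c(q)=q^\eta/\eta$ with a nonbinding ceiling, $T(q)$ is proportional to $q^\eta$ and $\tilde T(s)$ is proportional to $s^{1/\eta}$. Hence $\LC=\eta$ and $\LP=1/\eta$.

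\section{Efficiency without MHR}\label{sec:main}

For $x\geq0$, let $\Psi(x)$ be the unique $\beta\geq1$ with $\beta-1-\ln\beta=x$. Substituting $\beta=2x+2$ shows that $\Psi(x)\leq2x+2$, and therefore
\[
\Psi(x)\leq x+1+\ln(2x+2).
\]
Every bound below is read as $\infty$ when the relevant index is infinite.

\subsection{The worst-case loss of a technology}

\begin{theorem}\label{thm:all}
For every technology $c$ and every $A\in(\kappa(0+),\infty]$,
\[
\LC-4\ln(1+\LC)-1\ \leq\ \rho(c,A)\ \leq\ \Psi(\LC).
\]
The lower bound holds even if $F$ must be regular and $G$ uniform. The upper bound holds for profit as well: every $A$-bounded pair has $\OPT\geq\Wopt/\Psi(\LC)$.
\end{theorem}

\begin{theorem}\label{thm:mhr}
For every technology $c$ and every $A\in(\kappa(0+),\infty]$,
\[
\LP-4\ln(1+\LP)-1\ \leq\ \rhoM(c,A)\ \leq\ \Psi(\Psi(\LP)).
\]
The lower bound holds even if $F$ must be uniform and $G$ regular. The upper bound holds for profit as well: every $A$-bounded pair in which $F$ satisfies MHR has $\OPT\geq\Wopt/\Psi(\Psi(\LP))$.
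\end{theorem}

Combining these theorems with Proposition~\ref{prop:doubling} tells us exactly when MHR can be dropped.

\begin{corollary}\label{cor:iff}
The loss factor $\rho(c,A)$ is finite if and only if $A<\infty$ and $\cc$ is doubling. The loss factor $\rhoM(c,A)$ is finite if and only if $-\cc^{-1}$ is doubling, whether or not $A$ is finite.
\end{corollary}

Both doubling conditions concern only the lowest qualities. Both fail if $\cc$ is linear near zero, and in particular if $c$ and $\cc$ agree at only finitely many qualities. That last property is one under which \citet{LMX} obtain finite optimal menus for all distributions. For such technologies, neither MHR assumption can be weakened to regularity. The next example separates the two sides.

\begin{example}
Let $c(q)=\ee^{-1/q}$ on $[0,1/2]$, with $c(0)=0$. This function is convex. The intercept $T(q)=(1/q-1)\ee^{-1/q}$ violates the doubling condition, so $\rho(c,A)=\infty$ for every $A>0$. On the other hand, $\tilde T(c(q))=q-q^2$, and doubling the effort lowers $1/q$ by only $\ln2$. Hence $\rhoM(c,\infty)<\infty$.
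\end{example}

\subsection{Two one-sided lemmas}

The theorems follow by applying the next two lemmas to $\cc$ and to $-\cc^{-1}$. For a finite measure $\nu$ of buyer values, let
\[
M_\nu(k)=\sup_b\ (b-k)_+\,\nu([b,\infty))
\]
be the monopoly profit on one increment with marginal cost $k$.

\begin{lemma}\label{lem:price}
Let $C$ be a cost curve with $\Lambda=\Lambda(C,B)<\infty$. For every finite measure $\nu$ on $(-\infty,B)$,
\[
\int S\dd\nu\ \leq\ \Psi(\Lambda)\int_0^\ell M_\nu(k(s))\dd s .
\]
\end{lemma}

The proof gives a buyer of value $a$ a quality proportional to the integral in Definition~\ref{def:index}. Dividing this integral by $\Lambda$ keeps it below the efficient quality. Where $T$ grows quickly, the resulting margins already collect a share of about $1/\Lambda$ of the surplus. Where $T$ is flat, a further constant scaling of quality makes up the shortfall.

For the lower bounds, a \emph{test curve} for $(C,B)$ is a continuous nonincreasing function $v:[0,1]\to(a_0,B)$ such that $uv(u)$ is concave. Let $y(s)$ be the largest maximizer of $y\,[v(y)-k(s)]$ over $y\in[0,1]$, and set
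\[
W(v)=\int_0^\ell\!\int_0^1\bigl(v(u)-k(s)\bigr)_+\dd u\dd s,\qquad
V(v)=\int_0^\ell\!\int_0^{y(s)}\bigl(v(u)-k(s)\bigr)\dd u\dd s .
\]

\begin{lemma}\label{lem:test}
Let $C$ be a cost curve and let $\Lambda=\Lambda(C,B)\leq\infty$. The supremum of $W(v)/V(v)$ over test curves is at least $\Lambda-4\ln(1+\Lambda)-1$.
\end{lemma}

To pass to two sides, we treat the consumer and the provider at quantile $u$ as one buyer. For Theorem~\ref{thm:all}, this buyer has value $\theta(u)/\mu(u)$ and weight $\mu(u)$. The guarantee transfers without loss, because inframarginal providers have smaller weights than the marginal one. For Theorem~\ref{thm:mhr}, the natural weight is $\theta(u)$, for which the comparison goes the wrong way. Consumer MHR lets us correct this at a logarithmic cost. Appendix~\ref{app:main} contains the proofs of both lemmas and both theorems.

\section{Exact Ratios for Power Costs}\label{sec:power}

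The upper bounds above count only profit. An exact welfare ratio must also count the surplus that traders keep.

\begin{theorem}\label{thm:power}
Let $c(q)=q^\eta/\eta$ on $[0,\qbar]$ with $\eta>1$, let $0<A\leq\qbar^{\,\eta-1}$, and put $r=\eta/(\eta-1)$. The infimum of $\Wpi/\Wopt$ over all $A$-bounded pairs is
\[
\frac1{\rho(c,A)}=1-\max_{0\leq x<1}\frac{1-rx^{r-1}+(r-1)x^r}{r(1-x)} .
\]
This equals $1/\eta$ when $\eta\geq2$. The infimum is unchanged if $F$ must be regular and $G$ uniform.
\end{theorem}

For these technologies, private information on the provider side does not change the worst case at all. The extremal markets have a block of nearly identical top consumers, followed by a Pareto tail. The platform excludes the tail when $\eta\geq2$, and serves it with reduced quality when $\eta<2$. At $\eta=3/2$ the maximizer is $x=1/4$ and the ratio is $5/8$. Substituting $x=1-t/r$ shows that, as $\eta\downarrow1$, the ratio tends to
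\[
1-\max_{t>0}\frac{1-(1+t)\ee^{-t}}{t}\approx0.7016 .
\]

When $\eta\geq2$, Theorem~\ref{thm:power} gives $\rho=\LC=\eta$. Other technologies with the same index do better by a logarithmic amount.

\begin{proposition}\label{prop:log}
With $A=2$, there are technologies with arbitrarily large finite $\LC$ for which $\rho(c,A)\leq\LC-\ln\LC+\ln4$. Hence no function of $\LC$ approximates $\rho$ with additive error $o(\log\LC)$.
\end{proposition}

Both results are proved in Appendix~\ref{app:power}.

\section{Conclusion and Discussion}

Given a bound on the ratio of values to cost types, the convexified technology determines the worst-case inefficiency of two-sided screening up to a logarithmic term. The vertical intercepts of its tangents govern exposure to the consumer distribution. The horizontal intercepts govern exposure to the provider distribution, and the index they define is never the larger of the two.

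Our general estimates are sharp to first order when the index is large, but they leave constant factors open when it is small. We have not determined $\rhoM$ exactly, even for quadratic cost. We also do not know whether some technology has a strictly worse ratio with arbitrary providers than with nearly identical ones. Theorem~\ref{thm:all} limits the difference in loss factors to a logarithmic term, and Theorem~\ref{thm:power} rules it out for power costs with a nonbinding ceiling.

\begin{thebibliography}{99}
\bibitem[Bergemann et~al.(2023)]{BHM23} D.~Bergemann, T.~Heumann, and S.~Morris. The optimality of constant mark-up pricing. arXiv:2301.13827, 2023.
\bibitem[Bergemann et~al.(2025)]{BHM25} D.~Bergemann, T.~Heumann, and S.~Morris. Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129, 2025.
\bibitem[Blum et~al.(2011)]{BGMS} A.~Blum, A.~Gupta, Y.~Mansour, and A.~Sharma. Welfare and profit maximization with production costs. In \emph{FOCS}, 2011.
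\bibitem[Deng et~al.(2022)]{DMSW} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.
\bibitem[Fei(2022)]{Fei} Y.~Fei. Improved approximation to first-best gains-from-trade. arXiv:2205.00140, 2022.
\bibitem[Huang and Kim(2015)]{HK} Z.~Huang and A.~Kim. Welfare maximization with production costs: A primal dual approach. In \emph{SODA}, 2015.
\bibitem[Liu et~al.(2026)]{LMX} Y.~Liu, M.~Ma, and M.~Xiao. Two-sided screening in quality-differentiated markets. arXiv:2611.06097, 2026.
\bibitem[Muckenhoupt(1972)]{Muck} B.~Muckenhoupt. Hardy's inequality with weights. \emph{Studia Mathematica}, 44:31--38, 1972.
\bibitem[Mussa and Rosen(1978)]{MR} M.~Mussa and S.~Rosen. Monopoly and product quality. \emph{Journal of Economic Theory}, 18(2):301--317, 1978.
\bibitem[Myerson(1981)]{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
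\bibitem[Neeman(2003)]{Neeman} Z.~Neeman. The effectiveness of English auctions. \emph{Games and Economic Behavior}, 43(2):214--238, 2003.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:index}}\label{app:index}

We first record some elementary facts. A cost curve is absolutely continuous, so
\begin{equation}\label{eq:basic}
S(a)=\int_0^\ell(a-k(s))_+\dd s=\int_{-\infty}^aQ(b)\dd b,\qquad T(s)=S(k(s)).
\end{equation}
Thus $S$, $Q$ and $T$ are nonnegative and nondecreasing. Both $S(a)$ and $Q(a)$ are positive exactly when $a>a_0$, and $S(a)\to0$ as $a\downarrow a_0$. Since $k$ is nondecreasing and left-continuous, every $s\in(0,\ell)$ satisfies
\begin{equation}\label{eq:order}
s<Q(a)\ \Longrightarrow\ k(s)<a\ \Longrightarrow\ s\leq Q(a)\ \Longrightarrow\ k(s)\leq a .
\end{equation}
In particular, $Q(k(s))\leq s$. For $a>a_0$, write
\[
I(a)=\int_0^{Q(a)}\ln\frac{S(a)}{T(s)}\dd s .
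\]
The integrand is positive. If the index is finite, then $T>0$ everywhere, since otherwise $T$ would vanish on an initial interval.

\subsection{Proof of Proposition~\ref{prop:doubling}}

\begin{proof}
Write $\Lambda=\Lambda(C,B)$. Restricting the integral $I(a)$ to $s\leq Q(a)/2$ gives $\Lambda\geq D/2$.

Suppose that $D<\infty$. Fix $a\in(a_0,B)$ and let $q=Q(a)$. If $s<q$ and $T(s)>0$, then $k(s)\in(a_0,a)$, and so
\[
T(s)=S(k(s))\leq\ee^DT\bigl(Q(k(s))/2\bigr)\leq\ee^DT(s/2).
\]
Starting from $S(a)\leq\ee^DT(q/2)$, induction gives $S(a)\leq\ee^{jD}T(2^{-j}q)$ for all $j\geq1$. Hence $T>0$, the curve is doubling, and
\[
I(a)\leq\sum_{j\geq1}jD\cdot2^{-j}q=2Dq .
\]
This proves $\Lambda\leq2D$. We also have $S(a)\leq\ee^DT(\ell/2)$ for all $a<B$, which forces $B<\infty$.

Conversely, suppose that $B<\infty$ and that $C$ is doubling. Choose $K$ and $s_1<\ell/2$ with $T(2s)\leq KT(s)$ for all $s\leq s_1$. If $Q(a)\leq s_1$, then \eqref{eq:order} gives $k(2Q(a))\geq a$, and so
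\[
S(a)\leq T(2Q(a))\leq K^2T(Q(a)/2).
\]
If $Q(a)>s_1$, then $S(a)/T(Q(a)/2)\leq S(B)/T(s_1/2)$. Thus $D<\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
By \eqref{eq:tilde} and the substitution $s=\cc(q)$,
\[
\LP=\sup_{\kappa(0+)<a<A}\ \frac1{\cc(Q(a))}\int_0^{Q(a)}\ln\Bigl(\frac{S(a)}{T(q)}\cdot\frac{\kappa(q)}a\Bigr)\,\kappa(q)\dd q .
\]
For $q<Q(a)$ we have $\kappa(q)<a$, so the logarithm is at most $\ln(S(a)/T(q))$. This bound is nonincreasing in $q$. The weight $\kappa$ is nondecreasing and integrates to $\cc(Q(a))$. By Chebyshev's integral inequality, the weighted average of the bound is at most its unweighted average, which is at most $\LC$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:price}}

\begin{proof}
We construct a price for each increment, independently of $\nu$, so that every buyer yields a $1/\Psi(\Lambda)$ share of her surplus as profit.

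\xhdr{The prices.}
For $s<Q(a)$, equation \eqref{eq:basic} gives $\ln(S(a)/T(s))=\int_{k(s)}^aQ(b)/S(b)\dd b$. By Tonelli's theorem,
\[
I(a)=\int_{a_0}^a\frac{Q(b)^2}{S(b)}\dd b .
\]
Let $g=I/\Lambda$ on $(a_0,B)$. This function is locally Lipschitz and strictly increasing, with $g(a_0+)=0$. The definition of $\Lambda$ gives $g\leq Q$, and strict monotonicity then gives $g<\ell$. Consequently,
\begin{equation}\label{eq:g}
k(g(b))\leq b,\qquad g'=\frac{Q^2}{\Lambda S},\qquad (\ln S)'\leq\Lambda\,(\ln g)',
\end{equation}
where the last two relations hold almost everywhere.

Put $\beta=\Psi(\Lambda)$ and $\lambda=\Lambda/(\beta-1)$. Then $1-\lambda=\ln\beta/(\beta-1)$, so $\lambda\in(0,1)$. Offer each increment $s<\lambda g(B-)$ at the price $p(s)=g^{-1}(s/\lambda)$. By \eqref{eq:g}, $p(s)\geq k(s/\lambda)\geq k(s)$. A buyer with value $a\in(a_0,B)$ accepts the increments up to $\lambda g(a)$ and yields the profit
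\[
m(a)=\int_0^{\lambda g(a)}[p(s)-k(s)]\dd s .
\]

\xhdr{Profit from one buyer.}
Fix $a\in(a_0,B)$ and set
\[
\hat g=g(a),\qquad \tau=T(\lambda\hat g)\in(0,S(a)],\qquad Z=\int_{\lambda\hat g}^{\hat g}\frac{T(s)-\tau}{s}\dd s .
\]
Substituting $s=\lambda g(b)$ in the integral of $p$, and adding and subtracting $\lambda C(\hat g)$, gives $m(a)=X+Y$ with
\[
X=\lambda\int_{a_0}^a\bigl[b-k(g(b))\bigr]g'(b)\dd b,\qquad Y=\lambda C(\hat g)-C(\lambda\hat g).
\]

By \eqref{eq:basic}, $S(b)-T(g(b))\leq Q(b)\,[b-k(g(b))]$. Together with \eqref{eq:g}, this yields
\[
X\geq\frac\lambda\Lambda\Bigl[S(a)-\int_{a_0}^aT(g(b))\dd\ln S(b)\Bigr].
\]
Since $T(g(b))\leq S(b)$, we have $T(g(b))\leq\min\{S(b),\tau\}+(T(g(b))-\tau)_+$. The first term integrates to $\tau+\tau\ln(S(a)/\tau)$. By the last relation in \eqref{eq:g}, the second integrates to at most $\Lambda Z$. Therefore
\[
X\geq\frac\lambda\Lambda\Bigl[S(a)-\tau-\tau\ln\frac{S(a)}\tau\Bigr]-\lambda Z .
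\]

Next, $(C(s)/s)'=T(s)/s^2$ almost everywhere, and $T\geq\tau$ on $[\lambda\hat g,\hat g]$. Hence
\[
Y=\lambda\hat g\int_{\lambda\hat g}^{\hat g}\frac{T(s)}{s^2}\dd s
=(1-\lambda)\tau+\lambda\int_{\lambda\hat g}^{\hat g}\frac{\hat g}s\cdot\frac{T(s)-\tau}s\dd s
\geq(1-\lambda)\tau+\lambda Z .
\]

The terms in $Z$ cancel in the sum. Using $\ln t\leq t-1$, we obtain
\[
m(a)\geq\frac1{\beta-1}\Bigl[S(a)-\tau-\tau\ln\frac{S(a)}{\beta\tau}\Bigr]
\geq\frac{S(a)-S(a)/\beta}{\beta-1}=\frac{S(a)}\beta .
\]

\xhdr{Summing over buyers.}
Values $a\leq a_0$ have $S(a)=0$. By Tonelli's theorem,
\[
\frac1\beta\int S\dd\nu\leq\int_0^{\lambda g(B-)}[p(s)-k(s)]\,\nu([p(s),\infty))\dd s\leq\int_0^\ell M_\nu(k(s))\dd s .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
We analyze one family of test curves, and then choose its parameters separately for finite and infinite $\Lambda$.

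\xhdr{The family.}
Fix $a\in(a_0,B)$ and $\varepsilon\in(0,1)$. Let $q=Q(a)$, $k_0=k(\varepsilon q)<a$ and $T_0=T(\varepsilon q)$. By \eqref{eq:order}, $\varepsilon q\leq Q\leq q$ on $(k_0,a]$, so
\begin{equation}\label{eq:slopes}
\varepsilon q\,(x-k_0)\leq S(x)-T_0\leq q\,(x-k_0)\qquad\text{for }x\in[k_0,a].
\end{equation}
Choose $\sigma>0$ with $T_0\leq\sigma\leq S(a)$, and put $m=\sigma/(\varepsilon q)$. For $b\in(k_0-m,k_0)$, define
\[
v_b(u)=\min\{a,\ b+m/u\},\qquad v_b(0)=a .
\]
Its values lie in $(k_0,a]$, and $uv_b(u)=\min\{au,bu+m\}$ is concave. So $v_b$ is a test curve.

\xhdr{Realized welfare.}
Increments $s>q$ have $k(s)\geq a$ and contribute nothing to $V(v_b)$. If $\varepsilon q\leq s<q$, then $k(s)>b$, so profit is strictly decreasing for $y\geq m/(a-b)$. Hence $y(s)\leq m/(a-b)$, and the increment contributes at most $m$. An increment $s<\varepsilon q$ contributes at most
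\[
(b-k(s))_++\int_0^1[v_b(u)-b]\dd u\leq(b-k(s))_++m\Bigl(1+\ln_+\frac{a-b}m\Bigr),
\]
where $\ln_+=\max\{\ln,0\}$. The terms $(b-k(s))_+$ integrate to $S(b)\leq\sigma=\varepsilon qm$. Also, \eqref{eq:slopes} gives $(a-k_0)/m\leq S(a)/\sigma$. Therefore
\[
\limsup_{b\uparrow k_0}V(v_b)\leq mq\Bigl[1+\varepsilon+\varepsilon\ln\frac{S(a)}\sigma\Bigr].
\]

\xhdr{Optimal welfare.}
An increment $s\in(\varepsilon q,q)$ contributes to $W(v_b)$ the amount
\[
\int_{k(s)}^a\min\Bigl\{1,\frac m{x-b}\Bigr\}\dd x\geq m\ln\frac{a-b+m}{k(s)-b+m}\geq0 .
\]
By \eqref{eq:slopes}, $a-k_0+m\geq S(a)/q$ and $k(s)-k_0+m\leq(T(s)-T_0+\sigma)/(\varepsilon q)$. Letting $b\uparrow k_0$ and applying Fatou's lemma, we conclude that
\begin{equation}\label{eq:master}
\sup_v\frac{W(v)}{V(v)}\ \geq\
\frac{\displaystyle\frac1q\int_{\varepsilon q}^q\ln_+\frac{\varepsilon S(a)}{T(s)-T_0+\sigma}\dd s}{1+\varepsilon+\varepsilon\ln(S(a)/\sigma)} .
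\end{equation}

\xhdr{Finite index.}
Take $\sigma=T_0>0$, and write $L=\ln(1/\varepsilon)$. We first bound the part of $I(a)$ that comes from $s<\varepsilon q$. Let $h(x)=x^{-1}\int_0^x\ln T(s)\dd s$ for $x\in(0,q]$. For $x<q$, the function $T$ equals $T(x)$ on $(Q(k(x)),x]$. Hence
\[
x\,[\ln T(x)-h(x)]=I(k(x))\leq\Lambda Q(k(x))\leq\Lambda x .
\]
It follows that $h'(x)\leq\Lambda/x$ almost everywhere. Since $\ln S(a)-h(q)\leq\Lambda$ and $h(\varepsilon q)\leq\ln T_0$, we get
\[
\ln\frac{S(a)}{T_0}\leq\ln S(a)-h(\varepsilon q)\leq\Lambda(1+L).
\]
So the increments below $\varepsilon q$ contribute at most $\varepsilon q\Lambda(1+L)$ to $I(a)$. The numerator in \eqref{eq:master} is thus at least $I(a)/q-\varepsilon\Lambda(1+L)-L$. The denominator is at most $1+d$, where $d=\varepsilon+\varepsilon\Lambda(1+L)$.

Let $N=\Lambda-\varepsilon\Lambda(1+L)-L$. Taking the supremum over $a$ gives
\[
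\sup_v\frac{W(v)}{V(v)}\geq\frac{N}{1+d}\geq N-\Lambda d\geq\Lambda-L-\varepsilon(1+L)(\Lambda^2+2\Lambda),
\]
where the middle inequality uses $N\leq\Lambda$. With $\varepsilon=(1+\Lambda)^{-2}$, the right side is at least $\Lambda-2L-1=\Lambda-4\ln(1+\Lambda)-1$.

\xhdr{Infinite index.}
Let $\varepsilon<1/2$ and $K\geq1$. By Proposition~\ref{prop:doubling}, some $a\in(a_0,B)$ has $S(a)\geq K\,T(Q(a)/2)$. Take $\sigma=S(a)/K$. Then $T(s)-T_0+\sigma\leq2\sigma$ for $s\leq q/2$, so the right side of \eqref{eq:master} is at least
\[
\frac{(1/2-\varepsilon)\ln(\varepsilon K/2)}{1+\varepsilon+\varepsilon\ln K}.
\]
This tends to $(1/2-\varepsilon)/\varepsilon$ as $K\to\infty$. Letting $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\subsection{From test curves to two-sided markets}

\begin{lemma}\label{lem:transfer}
If $v$ is a test curve for $(\cc,A)$, there is a sequence of $A$-bounded pairs, with $F$ regular and $G$ uniform, along which $\liminf\Wopt/\Wpi\geq W(v)/V(v)$. If $v$ is a test curve for $(-\cc^{-1},-1/A)$, the same holds with $F$ uniform and $G$ regular.
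\end{lemma}

\begin{proof}
Let $(\theta_\infty,\mu_\infty)$ be $(v,1)$ in the first case and $(1,-v)$ in the second. Both functions are continuous and positive, and $\theta_\infty(0)/\mu_\infty(0)<A$. Define
\[
\theta_n(u)=\theta_\infty(u)-u/n,\qquad \mu_n(u)=\mu_\infty(u)+u/n .
\]
For large $n$ these functions are positive, continuous and strictly monotone, and their inverses are $n$-Lipschitz. They therefore define an $A$-bounded pair of distributions with densities. The function $u\theta_n(u)$ is concave, $u\mu_n(u)$ is convex, and the side whose limit is constant is uniform.

In the first case, $\theta_\infty-\kappa(q)\mu_\infty=v-\kappa(q)$. In the second case it equals $\kappa(q)\,[v-\tilde k(s)]$, where $s=\cc(q)$ and $\mathrm{d}s=\kappa(q)\dd q$. In both cases, the formulas of Theorem~\ref{thm:LMX} for $\Wopt$ and $\Wpi$, evaluated at $(\theta_\infty,\mu_\infty)$, give $W(v)$ and $V(v)$.

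Dominated convergence in \eqref{eq:pair} gives $\Wopt_n\to W(v)>0$. Now fix $q$. The functions $\pi_n(\cdot;\kappa(q))$ and $\omega_n(\cdot;\kappa(q))$ converge uniformly. So every limit point of $z_n(q)$ maximizes $\pi_\infty(\cdot;\kappa(q))$, and is therefore at most $z_\infty(q)$. Maximal profit is nonnegative, so $\omega_\infty(\cdot;\kappa(q))$ is nondecreasing on $[0,z_\infty(q)]$. Hence
\[
\limsup_n\ \omega_n(z_n(q);\kappa(q))\leq\omega_\infty(z_\infty(q);\kappa(q)).
\]
All these contributions are at most $\theta_\infty(0)$. The reverse Fatou lemma gives $\limsup_n\Wpi_n\leq V(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:test} and~\ref{lem:transfer}. For the upper bound, assume $\LC<\infty$. Then $A<\infty$ by Proposition~\ref{prop:doubling}, so every $A$-bounded pair has $\mu(0)>0$.

The ratio $a(u)=\theta(u)/\mu(u)$ is continuous and strictly decreasing, and it is below $A$ for $u>0$. Let $\nu$ be the image of the measure $\mu(u)\dd u$ under this ratio. Since $\mathsf{s}(u)=\mu(u)S(a(u))$, equation \eqref{eq:pair} gives $\Wopt=\int S\dd\nu$.

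Suppose that $b>k>0$ and $\nu([b,\infty))>0$. The set $\{u:a(u)\geq b\}$ is an interval $[0,y]$. Because $\mu$ is increasing,
\[
(b-k)\,\nu([b,\infty))\leq(a(y)-k)\,y\mu(y)=\pi(y;k).
\]
Hence $M_\nu(k)\leq\max_y\pi(y;k)$, and so
\begin{equation}\label{eq:reduce}
\int_0^{\qbar}M_\nu(\kappa(q))\dd q\leq\OPT .
\end{equation}
Lemma~\ref{lem:price} now gives $\Wopt\leq\Psi(\LC)\,\OPT\leq\Psi(\LC)\,\Wpi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mhr}}

\begin{proof}
The lower bound again follows from Lemmas~\ref{lem:test} and~\ref{lem:transfer}. For the upper bound, assume $\LP<\infty$ and let $\beta=\Psi(\LP)$. We first bound a discounted version of welfare and then remove the discount.

\xhdr{Discounted welfare.}
Under MHR, $-\ln(1-F)$ is convex and increasing. Its inverse $t\mapsto\theta(\ee^{-t})$ is concave and nonnegative on $[0,\infty)$, so $\theta(\ee^{-t})/t$ is nonincreasing. For $0<y\leq1/\ee$, it follows that
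\begin{equation}\label{eq:discount}
\int_0^y\theta(u)\Bigl(1-\frac1{\ln(1/u)}\Bigr)\dd u\leq\frac{\theta(y)}{\ln(1/y)}\int_0^y\Bigl(\ln\frac1u-1\Bigr)\dd u=y\theta(y).
\end{equation}
Let $\nu$ be the image of the measure $\theta(u)(1-1/\ln(1/u))\dd u$ on $(0,1/\ee]$ under the map $u\mapsto-\mu(u)/\theta(u)$. This map is continuous and strictly decreasing, with values below $-1/A$.

Suppose that $k>0$, $b>-1/k$ and $\nu([b,\infty))>0$. The preimage of $[b,\infty)$ is an interval $(0,y]$, and \eqref{eq:discount} gives
\[
\Bigl(b+\frac1k\Bigr)\nu([b,\infty))\leq\Bigl(\frac1k-\frac{\mu(y)}{\theta(y)}\Bigr)y\theta(y)=\frac{\pi(y;k)}k .
\]
The substitution $s=\cc(q)$ then yields $\int M_\nu(\tilde k(s))\dd s\leq\OPT$.

By \eqref{eq:tilde}, $\mathsf{s}(u)=\theta(u)\,\tilde S(-\mu(u)/\theta(u))$. Put $f(t)=\ee^{-t}\mathsf{s}(\ee^{-t})$, so that $\Wopt=\int_0^\infty f(t)\dd t$. Lemma~\ref{lem:price}, applied to $-\cc^{-1}$, gives
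\[
\int_0^\infty f(t)\Bigl(1-\frac1t\Bigr)_+\dd t=\int\tilde S\dd\nu\leq\beta\,\OPT .
\]

\xhdr{Removing the discount.}
For every $u$ we have $u\,\mathsf{s}(u)=\int_0^{\qbar}\pi(u;\kappa(q))_+\dd q\leq\OPT$. Thus $0\leq f\leq\OPT$. Let $L=\Psi(\beta)>1$. The function $(1-1/L)-(1-1/t)_+$ is nonnegative on $(0,L)$, where its integral is $\ln L$, and it is nonpositive beyond $L$. Therefore
\[
\Bigl(1-\frac1L\Bigr)\Wopt\leq\int_0^\infty f(t)\Bigl(1-\frac1t\Bigr)_+\dd t+\OPT\ln L\leq(\beta+\ln L)\,\OPT=(L-1)\,\OPT .
\]
This gives $\Wopt\leq L\cdot\OPT\leq L\cdot\Wpi$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:power}}\label{app:power}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
We express the welfare loss of each matched pair through an ironed slope. We then combine a scalar bound on this loss with an integral inequality that holds in every market. Write
\[
\phi(x)=1-rx^{r-1}+(r-1)x^r=r(r-1)\int_x^1t^{r-2}(1-t)\dd t,\qquad f(x)=\frac{\phi(x)}{1-x},
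\]
with $f(1)=0$ by continuity. Let $\delta=\max_{[0,1]}f/r$ and $x_0=1-1/r$. We must show that the worst-case ratio is $1-\delta$.

\xhdr{A scalar bound.}
Define $\chi(x)=rx-r+1$ for $x\leq x_0$, and $\chi(x)=(rx-r+1)/x$ for $x\geq x_0$. We claim that
\begin{equation}\label{eq:scalar}
\phi(x)\leq\delta\,[1-\chi(x)]\qquad\text{for all }x\in[0,1].
\end{equation}
For $x\leq x_0$ we have $1-\chi(x)=r(1-x)$, and the claim follows from the definition of $\delta$. For $x\geq x_0$ we have $1-\chi(x)=(r-1)(1-x)/x$, so it suffices to show that $xf(x)\leq(r-1)\delta$. With $d=1-x\leq1/r$,
\[
xf(x)=r(r-1)\int_0^1t\cdot d(1-d)(1-td)^{r-2}\dd t .
\]

If $r\leq2$, then $\phi$ is convex with $\phi(0)=1$ and $\phi(1)=0$. Hence $f\leq f(0)=1$ and $\delta=1/r$, which gives $1-\delta=1/\eta$. Moreover $(1-td)^{r-2}\leq x^{r-2}$, so
\[
xf(x)\leq r(r-1)\,d\,x^{r-1}/2\leq(r-1)/2\leq(r-1)\delta .
\]

If $r>2$, the logarithmic derivative of the integrand with respect to $d$ is
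\[
\frac1d-\frac1{1-d}-\frac{(r-2)t}{1-td}\geq\frac1d-\frac{r-1}{1-d}\geq0 .
\]
So $xf(x)$ is nonincreasing on $[x_0,1]$, and $xf(x)\leq x_0f(x_0)\leq(r-1)\delta$.

This proves \eqref{eq:scalar}. In both cases we have also shown that $f$ attains its maximum on $[0,x_0]$.

\xhdr{Ironing.}
Fix an $A$-bounded pair. Let $R(u)=u\theta(u)$, $E(u)=u\mu(u)$ and $a(u)=\theta(u)/\mu(u)$. These functions are continuous and of bounded variation, $E$ is strictly increasing, and $R=aE$. Let $\Phi$ be the least nondecreasing concave function on $[0,E(1)]$ with $\Phi(E(u))\geq R(u)$ for all $u$. Let $\xi(u)$ be the left derivative of $\Phi$ at $E(u)$, with $\xi(0)=\xi(0+)$, and put $\Delta=\Phi\circ E-R$.

We use the standard properties of concave envelopes. The gap $\Delta$ is continuous and nonnegative, with $\Delta(0)=0$, and
\begin{equation}\label{eq:gap}
\xi\dd E=\mathrm{d}R+\mathrm{d}\Delta .
\end{equation}
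The slope $\xi$ is nonincreasing, and it is constant on each component of $\{\Delta>0\}$. If $\Delta(1)>0$, then $\xi=0$ near $1$. Finally, for $k>0$ and $u>0$, the largest maximizer of $R-kE=\pi(\cdot;k)$ is at least $u$ if and only if $k\leq\xi(u)$.

Maximal profit is nonnegative and $a$ is decreasing, so the last property gives $\xi\leq a$. Let $x(u)=\xi(u)/a(u)\in[0,1]$ for $u<1$. Since $\kappa(q)=q^{1/(r-1)}$, the pair at quantile $u$ trades quality $\xi(u)^{r-1}$, while its efficient quality is $a(u)^{r-1}\leq\qbar$. Evaluating $\theta q-\mu q^\eta/\eta$ at these qualities gives
\begin{equation}\label{eq:loss}
\Wopt=\frac1r\int_0^1\mu a^r\dd u,\qquad \Wopt-\Wpi=\frac1r\int_0^1\mu a^r\phi(x)\dd u .
\end{equation}

\xhdr{An inequality in expenditure.}
Let $h=a^{r-1}[r\xi-(r-1)a]=a^r(rx-r+1)$. Since $R=aE$, the chain rule gives $\mathrm{d}(a^rE)=ra^{r-1}\dd R-(r-1)a^r\dd E$. By \eqref{eq:gap} and integration by parts,
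\begin{equation}\label{eq:first}
\int_0^1h\dd E=a(1)^rE(1)+r\,a(1)^{r-1}\Delta(1)-r\int_0^1\Delta\dd(a^{r-1})\geq0 ,
\end{equation}
where the inequality holds because $a$ is decreasing.

\xhdr{From expenditure to production cost.}
Inequality \eqref{eq:first} weights pairs by $\mathrm{d}E=\mu\dd u+u\dd\mu$, which includes provider rents. Equation \eqref{eq:loss} weights them by $\mu\dd u$. We compare the two weights separately on the parts of $h=h_+-h_-$. Since $\mu$ is increasing,
\[
\int_0^1h_-\dd E\geq\int_0^1h_-\,\mu\dd u .
\]

For the positive part, let $w=a^{r-1}\chi(x)_+$, with $w=0$ wherever $\xi=0$. Then $w\xi=h_+$. If $a(1)>0$, then $w$ has bounded variation, because $\chi_+$ is Lipschitz and $x$ has bounded variation. If $a(1)=0$, then $\Delta(1)>0$ and $w$ vanishes near $1$, so the same conclusion holds. In either case, $w(1)\Delta(1)=0$.

On a component of $\{\Delta>0\}$ the slope $\xi$ is constant. If it is zero, then $w=0$ there. Otherwise
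\[
w=\bigl(ra^{r-1}-(r-1)a^r/\xi\bigr)_+ .
\]
The expression in parentheses has derivative $r(r-1)a^{r-2}(1-a/\xi)\leq0$ with respect to $a$. So $w$ is nondecreasing in $u$ on each component. Integration by parts gives $\int_0^1w\dd\Delta=-\int_0^1\Delta\dd w\leq0$. Using \eqref{eq:gap} and $\mathrm{d}R\leq\theta\dd u$, we obtain
\[
\int_0^1h_+\dd E\leq\int_0^1w\dd R\leq\int_0^1w\,\theta\dd u=\int_0^1\mu a^r\chi(x)_+\dd u .
\]

Since $h_-=a^r\chi(x)_-$, these two bounds and \eqref{eq:first} give $\int_0^1\mu a^r\chi(x)\dd u\geq0$. By \eqref{eq:scalar} and \eqref{eq:loss},
\[
\Wopt-\Wpi\leq\frac\delta r\int_0^1\mu a^r[1-\chi(x)]\dd u\leq\delta\,\Wopt .
\]

\xhdr{Tightness.}
Fix $x\in[0,x_0)$, $b\in(0,A)$ and $u_0\in(0,1)$. Let $v(u)=b$ for $u\leq u_0$, and $v(u)=b\,(u/u_0)^{x-1}$ for $u>u_0$. The derivative of $uv(u)$ is $b$ below $u_0$ and $xv(u)$ above it, so $v$ is a test curve for $(c,A)$. Quantiles below $u_0$ receive their efficient quality, and the others lose a fraction $\phi(x)$ of their surplus. Thus
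\[
1-\frac{V(v)}{W(v)}=\frac{J}{1+J}\,\phi(x),\qquad\text{where}\quad J=\int_1^{1/u_0}t^{-r(1-x)}\dd t .
\]
As $u_0\downarrow0$, we have $J\to1/(r(1-x)-1)$, and the relative loss tends to $f(x)/r$. The supremum of this limit over $x\in[0,x_0)$ is $\delta$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

\begin{proof}
For large $K$, let $c(q)=q^2/2$ on $[0,1]$ and $c(q)=q-1/2$ on $[1,K+1]$. This curve is convex and doubling, so $\LC<\infty$. Since $T\leq1/2$ and $S(2)=K+3/2$, we have $\LC\geq\ln K$.

Fix a $2$-bounded pair, and let $\nu$ be the measure from the proof of Theorem~\ref{thm:all}. Put
\[
n=\nu([1,\infty)),\qquad X=\int_0^1M_\nu(k)\dd k,\qquad Y=KM_\nu(1).
\]
Then $X+Y\leq\OPT$ by \eqref{eq:reduce}. Pricing at $1$ shows that $X\geq n/2$. Also $M_\nu(1)\leq n$, because all values are below $2$.

We have $S(a)=S_1(a)+K(a-1)_+$, where $S_1$ is the surplus function of $q^2/2$ on $[0,1]$. That curve has index $2+\ln3$ below $2$, and $\Psi(2+\ln3)\leq6$. Lemma~\ref{lem:price} therefore gives $\int S_1\dd\nu\leq6X$.

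If $Y=0$, the second part of $S$ integrates to zero. Otherwise, let $L=\frac12\ln K$. Using $\ln t\leq t-1$ at $t=LX/Y$,
\[
K\int(a-1)_+\dd\nu\leq K\int_0^1\min\Bigl\{n,\frac{M_\nu(1)}t\Bigr\}\dd t
\leq Y\Bigl(1+\ln\frac{2KX}Y\Bigr)\leq Y\ln\frac{2K}L+LX .
\]
For large $K$ we have $6+L\leq\ln(2K/L)=\ln K-\ln\ln K+\ln4$. Hence
\[
\Wopt\leq(\ln K-\ln\ln K+\ln4)\,\OPT\leq(\LC-\ln\LC+\ln4)\,\Wpi,
\]
where the last step uses that $t-\ln t$ is increasing for $t\geq1$.

Finally, the power cost with exponent $\eta=\LC$ and a nonbinding ceiling has the same consumer index. By Theorem~\ref{thm:power}, its worst-case loss factor is exactly $\LC$. The two loss factors differ by at least $\ln\LC-\ln4$, which proves the second claim.
\end{proof}

\end{document}
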